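# A Sharp Integrability Threshold for Riccati Feedback in Deterministic Control of Itô Systems with Unbounded Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xu and Zhang showed that, for bounded random data, the optimal deterministic control of a linear Itô system is a feedback $u(t)=E[\Theta_tx(t)]$, provided that certain coupled Riccati-type equations are solvable. We determine how far the boundedness of the state weights can be relaxed. The system coefficients are bounded, the cost is finite and uniformly convex, and the state-noise coefficient is dominated by a deterministic function of $L^2$ norm at most $\sigma$. Let $\Gamma=|P_T|+\int_0^T|Q_t|dt$. The equations have a unique admissible solution, which gives an optimal feedback, if $\Gamma$ is of class $L\log L$ when $\sigma=0$, or of class $L\sqrt{\log L}\exp(2\sigma\sqrt{2\log L})$ when $\sigma>0$. The condition is sharp for every individual distribution. Given any law with finite mean that violates it, a terminal weight with that law can add an arbitrary bounded nonnegative operator to the cost Hessian of a fixed scalar system. The Riccati-type equations can then have no admissible solution, and every feedback of the above form, started after a suitable initial control segment, can lose an arbitrarily large factor.

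**Keywords:** Deterministic optimal control; unbounded random weights; coupled stochastic Riccati-type equations; $L\log L$; lower bound.

## 1 Introduction

Stochastic linear quadratic (LQ) control goes back to Wonham [1] and, for random coefficients, to Bismut [2]. With adapted controls and bounded data, the stochastic Riccati equation was solved by Tang [3]. Sun, Xiong and Yong [4] extended this to uniformly convex indefinite costs.

Deterministic controls lead to different equations. For deterministic coefficients, Hu and Tang [5] obtained a feedback of the mean $E[x(t)]$. For random coefficients, Li, Xu and Zhang [6] introduced coupled stochastic Riccati-type equations and obtained a controller $-\Upsilon_t^{-1}E[M_tx(t)]$. A derivation by discretization is given in [7], and the discrete-time problem is treated in [8]. The theorem in [6] assumes bounded data and takes the solvability of the equations as a hypothesis. Recent work on the related mean-field problems with random coefficients [9, 10] also assumes bounded weights or bounded weighting operators.

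With adapted controls, an unbounded weight can make the cost of a square-integrable control infinite. With deterministic controls, the state has moments of all orders, so much heavier weights are allowed. This raises the question of exactly which weights admit the controller of [6]. We prove the following for bounded system coefficients.

- Under an explicit condition (4), weaker than any moment of order $q>1$, the Riccati-type equations have an admissible solution if and only if the cost is uniformly convex. This solution is unique and gives an optimal feedback (Theorem 1).
- For every law with finite mean that violates (4), there is a scalar problem with a terminal weight of that law whose cost is finite and uniformly convex, but for which every feedback $E[\Theta_tx(t)]$ loses a prescribed factor after some initial control segment (Theorem 2).
- For $dx=u\,dw$ with a normalized terminal cost, the squared $L^2$ norm of the Riccati kernel is at most twice the entropy of the weight, and the constant is exact (Corollary 2).

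The closest earlier integrability results concern scalar backward stochastic differential equations (BSDEs). Hu and Tang [11] introduced the classes $L\exp(\mu\sqrt{2\log(1+L)})$, Buckdahn, Hu and Tang [12] proved uniqueness, and Fan and Hu [13] reached the critical value of $\mu$. In dimension one, these results solve the first, linear, equation of the Riccati-type system. The feedback also involves the martingale integrand of that equation, and for $\sigma>0$ our threshold has an additional factor $\sqrt{\log L}$. In our counterexamples the linear equation is solvable and the cost is finite, so the obstruction differs from the one in [11].

The positive result uses the extrapolation idea of Yano [14] and the factorization theorem of Gohberg and Krein [15]. The lower bound couples successive parts of the tail of the weight to rare events in different directions of the noise.

Section 2 formulates the problem. Section 3 contains the results and their proofs, and Section 4 concludes.

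*Notation:* $w$ is a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$, and $E_t=E[\,\cdot\,|\mathcal F_t]$. Processes are progressively measurable, and processes depending on a parameter are taken jointly measurable. We write $|\cdot|$ and $a\cdot b$ for the Euclidean (Frobenius) norm and inner product, $|\cdot|_{op}$ for the operator norm, and $Y'$ for the transpose. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ in time. Lebesgue measure is denoted by $\mathrm{mes}$. $H\gg0$ means $H\ge\delta I$ for some $\delta>0$. Constants $K$ depend only on $T$, $\sigma$, the dimensions and the bounds on the system coefficients.

A *Volterra operator* is an operator $(\mathcal Lu)(t)=\int_0^t\ell(t,s)u(s)ds$ with square-integrable kernel. It has spectral radius zero, and $(I+\mathcal L)^{-1}-I$ is again a Volterra operator.

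## 2 Problem Statement

For $x_0\in\mathbb R^n$ and a deterministic control $u\in\mathcal U=L^2(0,T;\mathbb R^m)$, let

$$dx(t)=[A_tx(t)+B_tu(t)]dt+[C_tx(t)+D_tu(t)]dw(t),\qquad x(0)=x_0,\tag{1}$$

$$J_T(x_0,u)=E\Big\{\int_0^T[x'Q_tx+u'R_tu]dt+x'(T)P_Tx(T)\Big\}.\tag{2}$$

Fix $\sigma\ge0$.

**Assumption 1.** The processes $A,B,C,D$ are bounded, and $|C_t|_{op}\le c(t)$ for a bounded deterministic function $c$ with $\int_0^Tc^2dt\le\sigma^2$. The weights $Q_t,R_t,P_T$ are symmetric, $P_T$ is $\mathcal F_T$-measurable, $E|R_t|$ is bounded in $t$, and
$$\Gamma=|P_T|+\int_0^T|Q_t|dt$$
is integrable.

We call the problem *regular* if (2) converges absolutely for all $(x_0,u)$, is a continuous quadratic form, and satisfies $J_T(0,u)=\langle Hu,u\rangle$ with a self-adjoint operator $H\gg0$. We call $H$ the Hessian. A regular problem has a unique optimal control for each $x_0$.

A *feedback law* is an $\mathbb R^{m\times n}$-valued process $\Theta$ such that, for each $(x_0,u)$, one has $E|\Theta_tx(t)|<\infty$ for almost every $t$. No bound on $\Theta$ is required. A control *obeys $\Theta$ after time $s$* if $u(t)=E[\Theta_tx(t)]$ for almost every $t>s$.

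A *continuation* of $v\in L^2(0,s;\mathbb R^m)$ is a control in $\mathcal U$ that equals $v$ on $(0,s)$. The law $\Theta$ is *optimal* if, for all $x_0$, $s\in[0,T)$ and $v$, some continuation of $v$ obeys $\Theta$ after time $s$ and minimizes $J_T$ among all continuations of $v$. The controller of [6] has this property, by the completion of squares given there.

**Problem 1.** Find the laws of $\Gamma$ for which every regular problem satisfying Assumption 1 has an optimal feedback law.

For $l\ge1$, put

$$\psi_0(l)=l,\qquad \psi_\sigma(l)=\sqrt l\,\exp(2\sigma\sqrt{2l})\quad(\sigma>0).\tag{3}$$

These functions are increasing and satisfy $\psi_\sigma(l+1)\le K\psi_\sigma(l)$. The answer to Problem 1 will be the condition

$$E\big[\Gamma\,\psi_\sigma(\log(e+\Gamma))\big]<\infty.\tag{4}$$

**Remark 1.** The question is specific to deterministic controls. For $dx=u\,dw$, every square-integrable $\mathcal F_T$-measurable variable equals $x(T)$ for some $x_0$ and some square-integrable adapted $u$. Thus $E[|P_T|x(T)^2]$ is finite for all such pairs only if $P_T$ is bounded.

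## 3 Main Result

We begin with a moment estimate in which the dependence on $p$ is explicit. Let $\mathbf A_t,\mathbf C_t$ be processes of linear maps on a Euclidean space, with $|\mathbf A_t|_{op}\le a$ and $|\mathbf C_t|_{op}\le\gamma(t)$, where $\gamma$ is bounded and deterministic. Consider

$$dX_t=(\mathbf A_tX_t+f_t)dt+(\mathbf C_tX_t+g_t)dw(t),\qquad t\in[s,\tau].\tag{5}$$

**Lemma 1.** *Let $p\ge2$, $G_p(t)=\exp(\frac p2\int_0^t\gamma^2)$ and $h(t)=\|g_t\|_pG_p(t)^{-1/4}$. Then, with $K$ depending only on $a$ and $T$,*

$$\Big\|\sup_{s\le t\le\tau}|X_t|\Big\|_p\le KG_p(\tau)\Big[\frac{\|X_s\|_p}{G_p(s)}+\int_s^\tau\|f_t\|_pdt+\sqrt p\,\|h\|\Big].\tag{6}$$

*Proof.* We may assume that the right side is finite. Standard estimates then give $\sup|X_t|\in L^p$. For $y=(\epsilon+E|X_t|^p)^{1/p}$, Itô's formula and Hölder's inequality yield
$$\tfrac{d}{dt}y^2\le2y(ay+\|f_t\|_p)+p(\gamma y+\|g_t\|_p)^2.$$
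Hence $z=e^{-at}y/G_p$ satisfies
$$\tfrac{d}{dt}z^2\le2z\big(\|f_t\|_p+p\gamma G_p^{-3/4}h\big)+ph^2.$$
Since $\int_0^Tp\gamma^2G_p^{-3/2}dt\le4/3$, we have $\int_s^\tau p\gamma G_p^{-3/4}h\,dt\le\sqrt{4p/3}\,\|h\|$. Integrating and solving the quadratic inequality for $\max z$ gives
$$\max z\le z(s)+2\int_s^\tau\|f_t\|_pdt+4\sqrt p\,\|h\|.$$
Letting $\epsilon\to0$, we see that $\sup_t\|X_t\|_p$ is bounded by the right side of (6). Finally, Doob's inequality for the martingale part of $X$ gives
$$\big\|\sup|X_t|\big\|_p\le2\|X_\tau\|_p+3\int_s^\tau(a\|X_t\|_p+\|f_t\|_p)dt.\qquad\square$$

Put $\rho_p(t)=\exp(\frac p2\int_0^tc^2)$. Let $\mathcal B_t$ be the set of $\mathcal F_t$-measurable $\xi\ge0$ such that $\|\xi\|_p\le\sqrt p\,\rho_p(t)$ for all $p\ge2$. Let $\Phi(\theta,t)$ be the transition matrix of (1) with $u=0$. Lemma 1 gives

$$|x(t)|\in K(|x_0|+\|u\|)\mathcal B_t,\qquad \xi|\Phi(\theta,t)|\in K\mathcal B_\theta\quad(\xi\in\mathcal B_t,\ t\le\theta).\tag{7}$$

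For an $\mathcal F_t$-measurable matrix $\eta$, define $[\eta]_t=\sup_{\xi\in\mathcal B_t}E[|\eta|\xi]$. Then

$$E|\eta|\le[\eta]_t\le\sqrt p\,\rho_p(t)\|\eta\|_q,\qquad p\ge2,\quad \tfrac1p+\tfrac1q=1.\tag{8}$$

A process $\Theta$ is *admissible* if $[\Theta_t]_t\le h(t)$ almost everywhere for some $h\in L^2(0,T)$. By (8), every square-integrable process is admissible.

Next we specify how linear BSDEs with integrable data are solved. Consider the adjoint of (5),

$$dY_t=-(\mathbf A_t^*Y_t+\mathbf C_t^*Z_t+F_t)dt+Z_tdw(t),\qquad Y_\tau=\eta.\tag{9}$$

Let $\Psi_t$ be the fundamental solution of (5) started at time $0$. Suppose that $\zeta=|\Psi_\tau^*\eta|+\int_0^\tau|\Psi_t^*F_t|dt$ is integrable. For $L_t=\Psi_t^*Y_t+\int_0^t\Psi_r^*F_rdr$, equation (9) reads
$$dL_t=\Psi_t^*(\mathbf C_t^*Y_t+Z_t)dw(t).$$
By martingale representation, exactly one solution makes $L$ a martingale. We call it the *natural solution*. It depends linearly on the data.

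If $E\zeta\to0$ along a sequence of data, then $\sup|L_t|\to0$ in probability, and hence so does the quadratic variation of $L$. Therefore $(Y,Z)\to0$ in measure on $[0,\tau]\times\Omega$. If $|\eta|+\int|F_t|dt$ is bounded, the natural solution is the usual square-integrable one. In that case, for square-integrable $X_s,f,g$,

$$E\Big[\eta\cdot X_\tau+\int_s^\tau F_t\cdot X_tdt\Big]=E\Big[Y_s\cdot X_s+\int_s^\tau(Y_t\cdot f_t+Z_t\cdot g_t)dt\Big].\tag{10}$$

We write $M(t,\theta)$ for the process denoted by $M(t,\theta-t)$ in [6]. The coupled stochastic Riccati-type equations are

$$dP_t=-[Q_t+P_tA_t+A_t'P_t+C_t'P_tC_t+\bar P_tC_t+C_t'\bar P_t]dt+\bar P_tdw(t),\tag{11}$$

$$dM(t,\theta)=-[M(t,\theta)A_t+\bar M(t,\theta)C_t]dt+\bar M(t,\theta)dw(t),\quad t\le\theta,\qquad M(\theta,\theta)=M_\theta,\tag{12}$$

$$M_t=N_t-\int_t^TE[M(t,\theta)B_t+\bar M(t,\theta)D_t]'\,\Upsilon_\theta^{-1}M(t,\theta)d\theta,\tag{13}$$

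where (11) has terminal value $P_T$ and

$$\Upsilon_t=E[R_t+D_t'P_tD_t],\qquad N_t=B_t'P_t+D_t'\bar P_t+D_t'P_tC_t.\tag{14}$$

A solution is *admissible* if (11) and (12) are solved in the natural sense, $\Upsilon$ is bounded with $\Upsilon\gg0$, and the process $M_t$ is admissible. Relations involving the parameter $\theta$, and relations (13)–(14), are understood almost everywhere. The next lemma shows that the integral in (13) then converges absolutely in $L^1(\Omega)$ for almost every $t$.

**Lemma 2.** *Let Assumption 1 hold, and let $\Theta$ be an admissible $\mathbb R^{m\times n}$-valued process with bound $h$. For almost every $\theta$, equation (12) with terminal value $\Theta_\theta$ has a natural solution $(\Theta(\cdot,\theta),\bar\Theta(\cdot,\theta))$, and the kernel*
$$\ell_\Theta(\theta,t)=E[\Theta(t,\theta)B_t+\bar\Theta(t,\theta)D_t]$$
*is defined for almost every $t<\theta$. Moreover, $[\Theta(t,\theta)]_t\le Kh(\theta)$, $\|\ell_\Theta(\theta,\cdot)\|\le Kh(\theta)$, and*

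$$E[\Theta(t,\theta)x(t)]=\Theta(0,\theta)x_0+\int_0^t\ell_\Theta(\theta,s)u(s)ds,\qquad t\le\theta.\tag{15}$$

*In particular, $\ell_\Theta$ is the kernel of a Volterra operator $\mathcal L_\Theta$.*

*Proof.* Let $\eta'$ be a row of $\Theta_\theta$, and use (9) with $\mathbf A=A$, $\mathbf C=C$, $F=0$. By (7), the natural solution exists, $Y_t=E_t[\Phi(\theta,t)'\eta]$, and $[Y_t]_t\le K[\eta]_\theta$.

Let $(Y^j,Z^j)$ correspond to $\eta^j=\eta1_{\{|\eta|\le j\}}$. For bounded $f,g$ and $X_0=0$, Lemma 1 shows that $|X_\theta|$ is a multiple of an element of $\mathcal B_\theta$. By (10) and dominated convergence,
$$E\int_0^\theta(Y^j\cdot f+Z^j\cdot g)dt=E[\eta^j\cdot X_\theta]\longrightarrow E[\eta\cdot X_\theta].$$
Thus $(Y^j,Z^j)$ is weakly Cauchy in $L^1([0,\theta]\times\Omega)$, and so it is uniformly integrable by the Vitali–Hahn–Saks theorem. It converges to $(Y,Z)$ in measure, and therefore in $L^1$.

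Passing to the limit in (10) with $X=x$ proves (15) for $t=\theta$ and bounded $u$. When $x_0=0$, the left side is at most $Kh(\theta)\|u\|$ by (7). This gives the bound on $\ell_\Theta$ and extends the identity to all $u\in\mathcal U$. For $t<\theta$, apply the identity to $u1_{[0,t]}$, whose state at time $\theta$ is $\Phi(\theta,t)x(t)$. $\square$

Condition (4) enters through the following lemma.

**Lemma 3.** *Let Assumption 1 and (4) hold. Then (11) has a natural solution, $\Upsilon$ is bounded, and $N$ is admissible. The cost converges absolutely, and*

$$J_T=x_0'P_0x_0+\int_0^T\big\{u'(t)\Upsilon_tu(t)+2u'(t)E[N_tx(t)]\big\}dt.\tag{16}$$

*Proof.* Let $I_1=[0,e)$ and $I_k=[e^{k-1},e^k)$ for $k\ge2$. Split the weights into the pieces
$$P_T^k=P_T1_{\{|P_T|\in I_k\}},\qquad Q_t^k=Q_t1_{\{\int_0^t|Q_s|ds\in I_k\}}.$$
Then
$$\Gamma_k:=|P_T^k|+\int_0^T|Q_t^k|dt\le2e^k1_{\{\Gamma\ge\inf I_k\}}.$$
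With $\pi_k=\mathbb P(\Gamma\ge\inf I_k)$, condition (4) gives $\sum_ke^k\psi_\sigma(k)\pi_k<\infty$.

Choose $p_k=k+1$ if $\sigma=0$, and $p_k=2+\sigma^{-1}\sqrt{k/2}$ if $\sigma>0$. Let $q_k$ be the conjugate exponent. In both cases,
$$p_ke^{2\sigma^2p_k+k/p_k}\le K\psi_\sigma(k),\qquad\log(k^2\psi_\sigma(k))\le Kp_k.$$
For $\delta_k=e^{-k}/(k^2\psi_\sigma(k))$, it follows that
$$\pi_k^{1/q_k}\le(\pi_k+\delta_k)\delta_k^{-1/p_k}\le K(\pi_k+\delta_k)e^{k/p_k}.$$
Consequently,

$$\varepsilon_k:=p_ke^{2\sigma^2p_k}\|\Gamma_k\|_{q_k}\le K\big(e^k\psi_\sigma(k)\pi_k+k^{-2}\big),\qquad\sum_k\varepsilon_k<\infty.\tag{17}$$

Equation (11) is (9) on $\mathbb R^{n\times n}$ with
$$\mathbf AX=AX+XA'+CXC',\qquad\mathbf CX=CX+XC'.$$
We can therefore take $\gamma=2c$, so that $G_p=\rho_p^4\le e^{2\sigma^2p}$. Let $(P^k,\bar P^k)$ solve (11) for the $k$th pieces, and write $p=p_k$, $q=q_k$. Apply (10) with $f=0$, Hölder's inequality and (6), first with $g=0$ and then with $s=0$, $X_0=0$. This gives
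$$|E[P_s^k\cdot X_s]|\le\frac{K\varepsilon_k}{p}\,\frac{\|X_s\|_p}{\rho_p(s)^4},\qquad
\Big|E\int_0^T\bar P_t^k\cdot g_tdt\Big|\le\frac{K\varepsilon_k}{\sqrt p}\Big(\int_0^T\frac{\|g_t\|_p^2}{\rho_p(t)^2}dt\Big)^{1/2}.$$
By duality, $\sup_t\|P_t^k\|_q\le K\varepsilon_k$, and the function
$$h_k(t)=\sqrt p\,\rho_p(t)\big(\|P_t^k\|_q+\|\bar P_t^k\|_q\big)$$
satisfies $\|h_k\|\le K\varepsilon_k$. By (8), $[P_t^k]_t+[\bar P_t^k]_t\le h_k(t)$.

Lemma 1, applied to $\Psi$ with exponent $p$ and to $x$ with exponent $2p$, also gives
$$E[\Gamma_k\sup_t|\Psi_t|]\le K\varepsilon_k,\qquad E[\Gamma_k\sup_t|x(t)|^2]\le K\varepsilon_k(|x_0|+\|u\|)^2.$$
By (17), the cost converges absolutely, and (11) has the natural solution $(P,\bar P)=\sum_k(P^k,\bar P^k)$. Furthermore, $E|P_t|$ is bounded, and $[N_t]_t\le K\sum_kh_k(t)$, which belongs to $L^2(0,T)$.

Define $N^k$ from $(P^k,\bar P^k)$ as in (14). Itô's formula for $x'P^kx$ gives
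$$E\Big[x'(T)P_T^kx(T)+\int_0^Tx'Q^kx\,dt\Big]=x_0'P_0^kx_0+E\int_0^T(u'D'P^kDu+2u'N^kx)dt.$$
The bounds above allow us to sum over $k$. Adding $\int_0^Tu'E[R_t]u\,dt$ proves (16). $\square$

We use the following theorem of Gohberg and Krein [15, Chapter IV]. *If $\mathcal K$ is a self-adjoint Hilbert–Schmidt operator on $\mathcal U$ and $I+\mathcal K\gg0$, then $I+\mathcal K=(I+\mathcal V)^*(I+\mathcal V)$ for exactly one Volterra operator $\mathcal V$.*

**Theorem 1.** *Let Assumption 1 and (4) hold. The problem is regular if and only if (11)–(13) have an admissible solution. This solution is then unique, and*

$$u(t)=-\Upsilon_t^{-1}E[M_tx(t)]\tag{18}$$

*defines an optimal feedback law. The optimal cost is*

$$J_T^*=x_0'P_0x_0-\int_0^T(M(0,\theta)x_0)'\,\Upsilon_\theta^{-1}M(0,\theta)x_0\,d\theta.\tag{19}$$

*Proof.* By Lemmas 2 and 3,

$$J_T=x_0'P_0x_0+2\langle N(0,\cdot)x_0,u\rangle+\langle Hu,u\rangle,\qquad H=\Upsilon+\mathcal L_N+\mathcal L_N^*.\tag{20}$$

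Suppose that $\Upsilon\gg0$, and let $\mathcal L$ be a Volterra operator with kernel $\ell$. The factorization

$$H=(\Upsilon+\mathcal L)^*\Upsilon^{-1}(\Upsilon+\mathcal L)\tag{21}$$

is equivalent to

$$\ell_N(t,s)=\ell(t,s)+\int_t^T\ell(\theta,t)'\Upsilon_\theta^{-1}\ell(\theta,s)d\theta,\qquad s<t.\tag{22}$$

Indeed, after $\Upsilon$ is subtracted, both sides of (21) are self-adjoint Hilbert–Schmidt operators, and (22) equates their kernels below the diagonal.

*Sufficiency:* Take an admissible solution and put $\mathcal L=\mathcal L_M$. Multiply (13) by $x(t)$, take expectations, and apply (15). The terms containing $u$ give (22). Hence (21) holds and $H\gg0$. The terms containing $x_0$ give
$$N(0,\cdot)=(\Upsilon+\mathcal L)^*\Upsilon^{-1}M(0,\cdot).$$
Substitution in (20) yields

$$J_T=J_T^*+\langle\Upsilon^{-1}z,z\rangle,\qquad z=(\Upsilon+\mathcal L)u+M(0,\cdot)x_0.\tag{23}$$

By (15), $z(t)=\Upsilon_tu(t)+E[M_tx(t)]$. Once $u$ is fixed on $(0,s)$, so is $z$. The condition $z=0$ on $(s,T)$ is then a Volterra equation with a unique square-integrable solution. This proves the optimality of (18) and formula (19).

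*Necessity:* Let $H\gg0$. The spectrum of the multiplication operator $\Upsilon$ equals its essential spectrum, and $H-\Upsilon$ is compact. Hence $\Upsilon\gg0$. The Gohberg–Krein theorem, applied to $\Upsilon^{-1/2}H\Upsilon^{-1/2}$, gives a unique Volterra operator $\mathcal L$ satisfying (21).

Put $b(t,\theta)=\ell(\theta,t)'\Upsilon_\theta^{-1}$ for $t<\theta$. Let $r$ be the kernel of $(I+\mathcal L^*\Upsilon^{-1})^{-1}-I$. It is square integrable, is supported on $t<\tau$, and satisfies

$$r(t,\tau)+b(t,\tau)+\int_t^\tau b(t,\theta)r(\theta,\tau)d\theta=0.\tag{24}$$

Define
$$M_t=N_t+\int_t^Tr(t,\tau)N(t,\tau)d\tau.$$
If $h$ is a bound for $N$, Lemma 2 gives $[M_t]_t\le h(t)+K\|r(t,\cdot)\|\,\|h\|$. Thus $M$ is admissible. By (15) and (22),
$$\ell_M(t,s)=\ell_N(t,s)+\int_t^Tr(t,\tau)\ell_N(\tau,s)d\tau=\ell(t,s).$$
Since $M(t,\theta)=E_t[M_\theta\Phi(\theta,t)]$, the tower property gives
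$$M(t,\theta)=N(t,\theta)+\int_\theta^Tr(\theta,\tau)N(t,\tau)d\tau.$$
Using (24), we obtain
$$\int_t^Tb(t,\theta)M(t,\theta)d\theta=-\int_t^Tr(t,\tau)N(t,\tau)d\tau=N_t-M_t.$$
This is (13). All interchanges of integrals are justified by (7) and the bounds in Lemma 2.

*Uniqueness:* Two admissible solutions have the same kernel $\ell$, because the factor in (21) is unique. Their difference $\Delta$ therefore satisfies
$$\Delta_t=-\int_t^Tb(t,\theta)E_t[\Delta_\theta\Phi(\theta,t)]d\theta.$$
The function $d(t)=E|\Delta_t\Phi(t,0)|$ belongs to $L^2(0,T)$ by (7), and $d(t)\le\int_t^T|b(t,\theta)|\,d(\theta)\,d\theta$. The integral operator here has spectral radius zero, so iteration gives $d=0$. Since $\Phi(t,0)$ is invertible, $\Delta=0$. $\square$

For the lower bound we need a property shared by all feedback laws. It is analogous to the classical compactness in measure of integral operators (see [16]), and the proof is a gliding hump argument.

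**Lemma 4.** *Let Assumption 1 hold and let $\Theta$ be a feedback law. Let $x^u$ be the state with $x_0=0$, and put $(Fu)(t)=E[\Theta_tx^u(t)]$. If $u_j\to0$ weakly in $\mathcal U$, then $Fu_j\to0$ in measure.*

*Proof.* Put $(F_lu)(t)=E[\Theta_t1_{\{|\Theta_t|\le l\}}x^u(t)]$. For fixed $l$ and $t$, this is a bounded linear map from $\mathcal U$ to $\mathbb R^m$. Hence $F_lu_j\to0$ pointwise as $j\to\infty$. Also, for each $u$, $F_lu\to Fu$ almost everywhere as $l\to\infty$.

If the assertion fails, we may assume that $\mathrm{mes}\{|Fu_j|\ge\delta\}\ge\delta$ for all $j$, with some $\delta>0$. Choose $v_1,l_1,v_2,l_2,\dots$ in this order, with each $v_i$ among the $u_j$ and with $l_k$ increasing, so that $|\langle v_i,v_k\rangle|\le2^{-i-k}$ for $i\ne k$ and
$$\mathrm{mes}\big\{|F_{l_k}v_i-1_{\{i\le k\}}Fv_i|>2^{-i-k}\big\}\le2^{-i-k}\delta/3\qquad\text{for all }i,k.$$
Each choice has to meet finitely many conditions, and the convergences above make this possible.

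The series $v=\sum_iv_i/i$ converges in $\mathcal U$. Outside a set of measure at most $\delta/3$,
$$\Big|F_{l_k}v-\sum_{i\le k}\frac{Fv_i}{i}\Big|\le2^{-k}\qquad\text{for all }k.$$
At such times,
$$\sum_{k\ge2}\frac{|Fv_k(t)|}{k}\le2+\sum_{k\ge2}|F_{l_k}v(t)-F_{l_{k-1}}v(t)|\le2+E|\Theta_tx^v(t)|.$$
The right side is finite almost everywhere, so it is bounded after a further set of measure at most $\delta/3$ is removed. The integral of the left side over the remaining set is at least $\sum_{k\ge2}\delta^2/(3k)=\infty$. This is a contradiction. $\square$

All our examples use one scalar system, in which only $P_T$ is random:

$$T=3,\qquad A=B=Q=0,\qquad R=1,\qquad D_t=1_{[0,2]}(t),\qquad C_t=\sigma1_{(2,3]}(t).\tag{25}$$

Other horizons follow by Brownian scaling, which preserves $\int c^2dt$. Operators on $L^2(0,2)$ are extended by zero to $L^2(0,3)$.

**Theorem 2.** *Let $\mu$ be a probability law on $[0,\infty)$ with finite mean $\bar\mu$ and*
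$$\int y\,\psi_\sigma(\log(e+y))\,\mu(dy)=\infty.$$
*Consider system (25).*

*(i) For every bounded self-adjoint operator $S\ge0$ on $L^2(0,2)$, there is a terminal weight $P_T$ with law $\mu$ such that (11) has a natural solution and*

$$J_T(x_0,u)=\kappa x_0^2+\int_0^3\Upsilon_tu(t)^2dt+\langle Su,u\rangle.\tag{26}$$

*Here $\Upsilon_t=1+\kappa1_{[0,2]}(t)$ is the function in (14), and $0\le\kappa\le1+\bar\mu e^{\sigma^2}$. In particular, the problem is regular.*

*(ii) If $S$ is not compact, then (11)–(13) have no admissible solution for this weight.*

*(iii) For every $\Lambda>1$, one can choose $S$ so that the following holds with $x_0=0$. For every feedback law $\Theta$ there is a segment $v:(0,1)\to\{-1,1\}$ such that every continuation of $v$ obeying $\Theta$ after time $1$ costs more than $\Lambda$ times the optimal continuation of $v$.*

*Proof.* (i) Put
$$W(u)=\int_0^2u\,dw,\qquad\xi=w(3)-w(2),\qquad V=e^{2\sigma\xi-\sigma^2}.$$
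Then $x(3)^2=V(x_0+W(u))^2$ and $EV=e^{\sigma^2}$.

*Step 1: rare events.* Let $(a_k,b_k)=(\sqrt k,0)$ if $\sigma=0$, and $(a_k,b_k)=(k^{1/4},\sqrt{2k}-1)$ if $\sigma>0$. For a unit vector $\phi\in L^2(0,2)$, define
$$\Omega_k(\phi)=\{|W(\phi)|\ge a_k,\ \xi\ge b_k\}.$$
Its probability $\nu_k$ does not depend on $\phi$. The quantity $(a_k^2+b_k^2)/2$ equals $k/2$ in the first case and $k-(\sqrt2-\frac12)\sqrt k+\frac12$ in the second. The Gaussian tail asymptotics therefore give $\nu_k\ge e^{-k}$ for large $k$.

Let $\mu_k=\mu(I_k)$, with $I_k$ as in Lemma 3. We use only indices $k\ge k_0$ with $\mu_k>0$. Here $k_0\ge2$ is so large that $\sum_{k\ge k_0}\mu_ke^k\le1$ and, for $k\ge k_0$,
$$\nu_k\ge e^{-k},\qquad e^{k-1}\ge2\bar\mu,\qquad a_k^2\ge2.$$
Let $y_k=\mu_k^{-1}\int_{I_k}y\,d\mu\ge e^{k-1}$, and define
$$\alpha_k=\tfrac12\mu_k(y_k-\bar\mu)E[V\mid\xi\ge b_k],\qquad
\beta_k=\alpha_k\big(E[\xi^2\mid|\xi|\ge a_k]-1\big).$$
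Then
$$\beta_k\ge(a_k^2-1)\alpha_k\ge K^{-1}\mu_ke^ka_k^2e^{2\sigma b_k}\ge K^{-1}\mu_ke^k\psi_\sigma(k).$$
By the hypothesis on $\mu$, we have $\sum_k\beta_k=\infty$.

*Step 2: assigning directions.* Apply $S^{1/2}$ to an orthonormal basis and write the images as $\sqrt{s_j}\,\phi_j$, $j\ge1$, with $\|\phi_j\|=1$. By Parseval's identity,
$$\langle Su,u\rangle=\sum_js_j\langle u,\phi_j\rangle^2.$$
Since $\sum\beta_k=\infty$ and $a_k\to\infty$, there are disjoint finite index sets $\mathcal J_j$ and numbers $\vartheta_k\in[0,1]$ such that

$$\sum_{k\in\mathcal J_j}\vartheta_k\beta_k=s_j,\qquad a_k^2-1\ge2^js_j\quad(k\in\mathcal J_j).\tag{27}$$

We take $\mathcal J_j$ empty if $s_j=0$. It follows that $\sum_{k\in\mathcal J_j}\vartheta_k\alpha_k\le2^{-j}$. Write $\Omega_k=\Omega_k(\phi_j)$ for $k\in\mathcal J_j$. Sums over $k$ below run over $\bigcup_j\mathcal J_j$.

*Step 3: the weight.* Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal F_2$ and $\xi$. Define
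$$f(y,\omega)=1+\sum_k\frac{\vartheta_k}{2\nu_k}\big(1_{I_k}(y)-\mu_k\big)\big(1_{\Omega_k}(\omega)-\nu_k\big).$$
The $I_k$ are disjoint and $\sum_k\mu_k/\nu_k\le1$. Hence the series converges absolutely, and
$$f\ge1-\tfrac12\sum_k1_{I_k}(y)-\tfrac12\sum_k\frac{\mu_k}{\nu_k}\ge0.$$
Moreover, $\int f(y,\omega)\mu(dy)=1$ for each $\omega$, and $Ef(y,\cdot)=1$ for each $y$.

The Gaussian variable $2w(5/2)-w(2)-w(3)$ is independent of $\mathcal G$. Transform it into a uniform variable $U$, and let $P_T$ be the $U$-quantile of the law $f(y,\omega)\mu(dy)$. Then $P_T$ is $\mathcal F_3$-measurable and has this conditional law given $\mathcal G$. Since $Ef(y,\cdot)=1$, its law is $\mu$.

The series for $yf$ converges absolutely in $L^1(\mu\otimes\mathbb P)$, because $\sum_k\mu_k(y_k+\bar\mu)<\infty$. Termwise integration gives

$$E[P_T\mid\mathcal G]=b_*+\sum_k\frac{\vartheta_k}{2}\mu_k(y_k-\bar\mu)\frac{1_{\Omega_k}}{\nu_k},\tag{28}$$

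where $b_*=\bar\mu-\frac12\sum_k\vartheta_k\mu_k(y_k-\bar\mu)\in[0,\bar\mu]$.

*Step 4: the cost.* For $k\in\mathcal J_j$, write $W(u)=\langle u,\phi_j\rangle W(\phi_j)+W^\perp$. Given $\Omega_k$, the variables $V$, $W(\phi_j)$ and $W^\perp$ are independent, and the last two are centered. Therefore
$$\tfrac12\mu_k(y_k-\bar\mu)E[x(3)^2\mid\Omega_k]=\alpha_k\Big(x_0^2+\int_0^2u^2dt\Big)+\beta_k\langle u,\phi_j\rangle^2.$$
By (27), (28) and monotone convergence,
$$\kappa:=E[P_TV]=b_*e^{\sigma^2}+\sum_k\vartheta_k\alpha_k\le\bar\mu e^{\sigma^2}+1,$$
$$E[P_Tx(3)^2]=\kappa\Big(x_0^2+\int_0^2u^2dt\Big)+\langle Su,u\rangle.$$
For equation (11) we have $\Psi_3=V$. Thus the natural solution exists, and $P_t=E_t[P_TV]$ for $t\le2$. This gives the formula for $\Upsilon$ and proves (26).

(ii) Suppose that an admissible solution exists. By (13) and Lemma 2, $N$ is admissible. On $[0,2]$ we have $N=\bar P$. Take $x_0=0$ and $u$ supported in $[0,2]$. On this interval, the nonnegative process $P_tx(t)^2$ has drift $P_tu^2+2\bar P_tx(t)u$, which is integrable on $[0,2]\times\Omega$. Localization and Fatou's lemma give
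$$\kappa\|u\|^2+\langle Su,u\rangle=E[P_2x(2)^2]\le\kappa\|u\|^2+2\langle\mathcal L_Nu,u\rangle.$$
Since $\mathcal L_N$ is compact, $S^{1/2}$ maps weakly null sequences to norm null sequences. Hence $S$ is compact.

(iii) Choose

$$\langle Su,u\rangle=\lambda\int_1^2\big(u(t)+u(t-1)\big)^2dt,\qquad\lambda=4\Lambda(2+\bar\mu e^{\sigma^2}).\tag{29}$$

Let $r_j$ be the Rademacher functions on $(0,1)$. The continuation of $r_j$ that equals $-r_j(t-1)$ on $(1,2)$ and vanishes afterwards costs $2(1+\kappa)\le\lambda/(2\Lambda)$.

Suppose that the assertion fails for some $\Theta$. Then every $r_j$ has a continuation $u_j$ that obeys $\Theta$ after time $1$ and costs at most $\lambda/2$. These controls are bounded in $\mathcal U$, so a subsequence converges weakly to some $u$. By Lemma 4, $u_j=Fu_j\to Fu$ in measure on $(1,2)$ along this subsequence.

Pass to a further subsequence and apply Egorov's theorem. There is a set $O\subset(1,2)$ with $\mathrm{mes}\,O>1/2$ on which $Fu$ is bounded and the convergence is uniform. Since $r_j\to0$ weakly,
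$$\int_O\big(u_j(t)+r_j(t-1)\big)^2dt\longrightarrow\int_O(Fu)^2dt+\mathrm{mes}\,O>\tfrac12.$$
By (26) and (29), the cost of $u_j$ eventually exceeds $\lambda/2$. This contradiction completes the proof. $\square$

The operator (29) is not compact. The two theorems therefore solve Problem 1.

**Corollary 1.** *Let $\sigma\ge0$, and let $\mu$ be a probability law on $[0,\infty)$ with finite mean. The following are equivalent.*

*(a) $\int y\,\psi_\sigma(\log(e+y))\,\mu(dy)<\infty$.*

*(b) For every regular problem that satisfies Assumption 1 and in which $\Gamma$ has law $\mu$, equations (11)–(13) have an admissible solution.*

*(c) Every such problem has an optimal feedback law.*

**Remark 2.** Under (4), the Hessian is $\Upsilon$ plus a Hilbert–Schmidt operator, by (20). Without (4), it can be $\Upsilon$ plus any bounded nonnegative operator on $L^2(0,2)$. For the choice (29), the optimal continuation on $(1,2)$ is the pure delay
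$$u(t)=-\frac{\lambda}{\lambda+1+\kappa}\,u(t-1),$$
although neither (1) nor (2) contains a delay.

**Remark 3.** The lower bound concerns feedback after a given control history. In (26), the open-loop optimum from time $0$ is simply $u=0$. Also, the necessity in Corollary 1 refers to the whole class in Assumption 1, which includes time-dependent coefficients. A particular problem may have an optimal feedback law even when (4) fails.

For the simplest system, the role of $L\log L$ can be expressed by an exact inequality.

**Assumption 2.** $n=m=1$, $A=B=C=Q=R=0$, $D=1$, $P_T\ge0$, $EP_T=1$ and $E[P_T\log P_T]<\infty$.

**Corollary 2.** *Under Assumption 2, equations (11)–(13) have a unique admissible solution, and*

$$\int_0^T\!\!\int_0^\theta\big(E\bar M(t,\theta)\big)^2dt\,d\theta\le2E[P_T\log P_T].\tag{30}$$

*Conversely, every square-integrable function on $\{0<t<\theta<T\}$ equals $E\bar M(t,\theta)$ for some weight that satisfies Assumption 2 and gives equality in (30).*

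*Proof.* Condition (4) holds with $\sigma=0$, and $\Upsilon=1$. Write $W(u)=\int_0^Tu\,dw$. By (20), $H-I$ is Hilbert–Schmidt. Also, $\langle Hu,u\rangle=E[P_TW(u)^2]>0$ for $u\ne0$. Hence $H\gg0$ and Theorem 1 applies. It gives $H=(I+\mathcal L)^*(I+\mathcal L)$ with $\ell(\theta,t)=E\bar M(t,\theta)$.

Choose an orthonormal basis with $H\phi_i=(1+\lambda_i)\phi_i$. For Hilbert–Schmidt operators, the regularized determinant satisfies
$$\det\nolimits_2\big((I+\mathcal A)(I+\mathcal B)\big)=\det\nolimits_2(I+\mathcal A)\det\nolimits_2(I+\mathcal B)\,e^{-\operatorname{tr}\mathcal A\mathcal B},$$
and $\det_2(I+\mathcal A)=1$ when $\mathcal A$ has spectral radius zero [17, Chapter 9]. Therefore
$$\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)=-\log\det\nolimits_2H=\iint\ell^2.$$
The variables
$$\zeta_j=\prod_{i\le j}(1+\lambda_i)^{-1/2}\exp\frac{\lambda_iW(\phi_i)^2}{2(1+\lambda_i)}$$
have mean one. Nonnegativity of relative entropy gives
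$$E[P_T\log P_T]\ge E[P_T\log\zeta_j]=\tfrac12\sum_{i\le j}\big(\lambda_i-\log(1+\lambda_i)\big).$$
Letting $j\to\infty$ proves (30).

Conversely, given $\ell$, put $H=(I+\mathcal L)^*(I+\mathcal L)$ and define $\zeta_j$ as above. This is a martingale in $j$ with $E[\zeta_j\log\zeta_j]\le\frac12\iint\ell^2$. It converges in $L^1$ to a weight $P_T$, which satisfies the same entropy bound by Fatou's lemma. Under $P_T\,d\mathbb P$, the variables $W(\phi_i)$ are independent and centered, with variances $1+\lambda_i$. The Hessian for this weight is bounded by (20), so it equals $H$. Uniqueness of the factor in (21) identifies its kernel with $\ell$, and equality holds in (30). $\square$

**Remark 4.** The extremal weights are the classical Gaussian densities. The correspondence between these densities and Volterra kernels is due to Hitsuda [18]. Corollary 2 identifies such a triangular factor with the kernel in (13).

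## 4 Conclusion

For bounded system coefficients and a finite, uniformly convex cost, we have found exactly which laws of the state weights guarantee a controller of the form given in [6]. Under condition (4), the Riccati-type equations have a unique admissible solution and the controller is optimal. For every law with finite mean that violates (4), a scalar example has no admissible solution, and each feedback $E[\Theta_tx(t)]$ loses a prescribed factor after some initial control segment. Consequently, no change in the equations that define the gain can extend this form of controller to a larger class of laws. Unbounded system coefficients are not treated here.
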